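# Stochastic Matching Bandits with Large Capacity: Regret Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic matching bandit, a platform repeatedly assigns $N$ agents to $K$ arms, at most $L$ per arm. Each arm accepts at most one of its agents according to an unknown multinomial logit (MNL) model. The known regret bounds grow with the rank $r$ of the agents' features and do not improve with the capacity $L$. We determine how capacity affects learning. For $K\ge2$ and horizons beyond a polynomial in $N$, the minimax regret is $\widetilde\Theta(K\sqrt{DT})$, where

$$D=\min\{r,K\}+\min\{r/L,\;N/L^2\}.$$

Once $L\ge\sqrt{N/K}$, regret $\widetilde O(K^{3/2}\sqrt T)$ is attainable at every horizon. This bound does not depend on the number of agents or on the dimension, even logarithmically. Our algorithms use $O(\log\log T)$ optimization updates.

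## 1 Introduction

A dispatch platform may show a driver several requests and let the driver choose one. Kim and Oh (2025) model this as a *stochastic matching bandit* (SMB): the arms receive disjoint sets of agents, and each arm makes an MNL choice from its set. Their batched algorithms have regret $\widetilde O(\kappa^{-1}K^{3/2}\sqrt{rT})$ and $\widetilde O(rK^{3/2}\sqrt T)$, where $\kappa^{-1}$ can be of order $L^2$. With optimization in every round they obtain $\widetilde O(rK\sqrt T)$.

They illustrate the computational difficulty of SMB with the uncapacitated market $L\ge N$. That market also looks difficult statistically. When the agents have unrelated features, we have $r=N$, and all three bounds are vacuous for $N\ge T$.

For one arm there is a way out. An optimal uncapacitated assortment consists of all items above a revenue threshold, and searching for that threshold gives regret $O(\sqrt T)$ for every $N$ (Chen, Wang and Zhou, 2021). This argument fails with two arms. The platform must now decide which arm receives each agent, and that decision depends on the agent's unknown utilities. We therefore ask:

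*Does large capacity still remove the cost of learning many agents when the arms compete for them?*

It does, but competition leaves a cost of its own. The uncapacitated market behaves as though its features had rank $\min\{r,K\}$. More generally, we find the rate at every capacity.

**Theorem 1.1.** *There is an absolute constant $C_0$ such that, for $2\le K\le N$, $2\le r\le N$, $L\ge1$ and $T\ge N^{C_0}$, the minimax regret of SMB is*

$$\widetilde\Theta\Big(K\sqrt{T\big(\min\{r,K\}+\min\{r/L,\;N/L^2\}\big)}\Big).$$

*It is attained with $O(\log\log T)$ batches.*

**Summary of Contributions.**

- We prove a structural bound for optimal assignments. An arm's revenue has sensitivity $O(K/j+1/L^2)$ to the utility of its $j$-th most rewarding agent (Section 4).
- We give a batched algorithm that ignores the features and has regret $\widetilde O(K^{3/2}\sqrt T+K\sqrt{NT}/L)$ at every horizon (Section 5).
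- We give a second algorithm that uses the features and has leading regret $\widetilde O(K\sqrt{T\min\{r,K+r/L\}})$ (Section 6). Neither algorithm involves $\kappa$.
- We prove matching lower bounds. We also show that, without a constant lower bound on the utilities, two uncapacitated arms already force regret $\Omega(\sqrt{NT})$. One arm never does (Section 7).

## 2 Related Work

**Matching Bandits.** The closest work is Kim and Oh (2025), whose model we use unchanged. They note a lower bound of $\Omega(K\sqrt T)$ and leave a $\sqrt K$ gap for batched algorithms. Since $D\le2r$, Theorem 1.1 also closes that gap. Guo, Yang and Shi (2026) study matching with linear rewards, and Shibukawa et al. (2026) study allocation with nonlinear arm utilities. Neither model has MNL choice within an assigned set.

**MNL Bandits.** For a single capacitated assortment, the regret is $\widetilde\Theta(\sqrt{NT})$ when attractions may be as small as $1/L$ (Agrawal et al., 2019; Chen and Wang, 2018). The uncapacitated result of Chen, Wang and Zhou (2021) prompted our question, although we do not use its method. With features, Zhang et al. (2026) obtain a leading term $\widetilde O(\sqrt{dT\log N})$.

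Lee and Oh (2024) show that regret decreases with capacity under uniform revenues. For non-uniform revenues they state an $\Omega(d\sqrt T)$ lower bound. That statement places no limit on the number of items and allows time-varying features and revenues. It does not cover the fixed-$N$ classes studied here, and we do not use it.

We borrow two standard tools from this literature. One is the linearization of MNL revenue (Rusmevichientong, Shen and Shmoys, 2010). The other is estimation by comparisons with the outside option (Agrawal et al., 2019; Saha and Gaillard, 2024).

**Batch Learning.** Our schedule is the usual doubly logarithmic grid (Perchet et al., 2016; Gao et al., 2019). Like Kim and Oh, we combine elimination with optimal design. Our design ranges over whole assignments and is weighted by reward position. Its analysis uses the first-order argument of Kiefer and Wolfowitz (1960).

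## 3 Problem Statement

There are $N$ agents and $K\le N$ arms. Agent $n$ has a known feature vector $x_n\in\mathbb R^d$, and these vectors have rank $r$. Arm $k$ has an unknown parameter $\theta_k\in\mathbb R^d$. A match between $n$ and $k$ pays a known reward $w_{nk}\in[0,1]$. The *attraction* of $n$ for $k$ is $v_{nk}=\exp(x_n^\top\theta_k)$.

An *assignment* $S=(S_1,\dots,S_K)$ consists of disjoint sets of agents, each of size at most $L$. Let $\mathcal M$ be the set of assignments. Given a set $A$, arm $k$ accepts $n\in A$ with probability $v_{nk}/Z_k(A;v)$, where

$$Z_k(A;v)=1+\sum_{n\in A}v_{nk}.$$

Otherwise it takes the outside option. Given the offered sets, choices are independent across arms and rounds, and the learner observes them. The expected revenues are

$$R_k(A;v)=\frac{\sum_{n\in A}w_{nk}v_{nk}}{Z_k(A;v)},\qquad R(S;v)=\sum_kR_k(S_k;v).$$

We omit $v$ when it is the true matrix. If $S^*$ is optimal and $S^t$ is offered in round $t$, the regret is

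$$\mathcal R(T)=\mathbb E\sum_{t\le T}\big(R(S^*)-R(S^t)\big).$$

**Assumption 3.1** (as in Kim and Oh, 2025). $\|x_n\|_2\le1$ and $\|\theta_k\|_2\le1$ for all $n,k$.

In particular, $v_{nk}\in[1/e,e]$. The minimax regret is taken over all instances that satisfy Assumption 3.1, have the given $N,K,L$, and have rank at most $r$. The symbol $\lesssim$ hides absolute constants. Tildes hide factors polylogarithmic in $N,K,T$.

## 4 Competition in Stochastic Matching Bandits: Few Agents Matter

For each arm $k$, sort the agents by decreasing $w_{nk}$, breaking ties arbitrarily. Let $\rho_{nk}\in[N]$ be the *position* of agent $n$ in this order, and put

$$\omega_{nk}=\frac K{\rho_{nk}}+\frac1{L^2}.$$

These numbers are known before learning begins.

**Lemma 4.1.** *If $S$ is optimal for some $v\in[1/e,e]^{N\times K}$, then for every $k$ and $n\in S_k$,*

$$0\le w_{nk}-R_k(S_k;v)\le20\,|S_k|\,\omega_{nk}.$$

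The proof is in Appendix A.1. The idea is to price each agent by the revenue lost when it is removed. The prices sum to at most $K$, so one of arm $k$'s first $j$ agents costs at most $K/j$. Arm $k$ therefore cannot gain much more than $K/j$ from its $j$-th agent, unless capacity prevents it from taking another.

The derivative of $R_k(S_k;v)$ in $v_{nk}$ is $(w_{nk}-R_k)/Z_k$, which the lemma bounds by $O(\omega_{nk})$. For each arm these weights sum to about $K\log N+N/L^2$. This sum will play the role of the dimension.

## 5 Batch Learning without Features

The first algorithm uses only the fact that $v_{nk}\in[1/e,e]$. It takes a batch budget $M\ge1$.

**Preprocessing.** Call a pair $(n,k)$ *tracked* if $\rho_{nk}\le T$. Set

$$W=K(1+\log T)+N/L^2,\qquad\Lambda=\log(3KT^3),\qquad E=W\Lambda.$$

**Scheduling.** For a sufficiently large absolute constant $C_1$, let

$$\eta=(T/E)^{1/(2-2^{1-M})},\qquad T_\tau=\big\lceil E\eta^{\,2-2^{1-\tau}}\big\rceil,\qquad\varepsilon_\tau=C_1K\sqrt{E/T_\tau}.\tag{1}$$

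**Position-Weighted Design.** Let $a_{nk}(S)=1/|S_k|$ if $n\in S_k$, and $a_{nk}(S)=0$ otherwise. For a distribution $\pi$ on assignments, write $a_{nk}(\pi)$ for the mean of $a_{nk}$. Define the concave function

$$\Phi_\tau(\pi)=\sum_{(n,k)\text{ tracked}}\omega_{nk}\log\big(1+T_\tau a_{nk}(\pi)\big).$$

**Estimation.** A round is a *comparison* for $(n,k)$ if $n$ is offered to $k$ and $k$ chooses either $n$ or the outside option. Suppose the current epoch contains $c$ such comparisons, of which $n$ wins a fraction $\hat p$. Set

$$\mathcal I_{nk}=\Big\{v\in[1/e,e]:\ \Big|\frac v{1+v}-\hat p\Big|\le\sqrt{\frac\Lambda{2c}}\Big\}.$$

If $c=0$ or the pair is untracked, set $\mathcal I_{nk}=[1/e,e]$.

**Plausible Assignments.** A set $A$ is *plausible* for arm $k$ if there are values $v'_{nk}\in\mathcal I_{nk}$, $n\in A$, such that

$$0\le w_{nk}-R_k(A;v')\le20\,|A|\,\omega_{nk}\quad\text{for all }n\in A.\tag{2}$$

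In that case, fix one such $v'$ and put $\widehat R_k(A)=R_k(A;v')$. An assignment is plausible if all its sets are, and then $\widehat R(S)=\sum_k\widehat R_k(S_k)$.

> **Algorithm 1 (Position-weighted elimination).** Start with $\mathcal M_0=\mathcal M$. For $\tau=1,2,\dots$, until round $T$:
>
> 1. Choose a distribution $\pi_\tau$ on $\mathcal M_{\tau-1}$ that maximizes $\Phi_\tau$.
> 2. Offer $T_\tau$ independent draws from $\pi_\tau$.
> 3. Compute the intervals from these rounds.
> 4. Among the plausible members of $\mathcal M_{\tau-1}$, keep those whose $\widehat R$ is within $2\varepsilon_\tau$ of the largest. Call this set $\mathcal M_\tau$. If no member is plausible, set $\mathcal M_\tau=\mathcal M_{\tau-1}$.

**Proposition 5.1 (Number of updates).** *The algorithm has at most $M$ epochs.*

This holds because $T_M=T$. The following regret bound is proved in Appendix A.2.

**Theorem 5.2.** *For all $N,K,L,T$ and $M$, Algorithm 1 satisfies*

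$$\mathcal R(T)\lesssim MK\sqrt{ET}\,(T/E)^{\frac1{2(2^M-1)}}.$$

For $M=1+\lceil\log_2\log_2T\rceil$, the last factor is at most $\sqrt2$.

**Corollary 5.3.** *For $T\ge4$ and this choice of $M$,*

$$\mathcal R(T)\lesssim K\sqrt{T\,(K\log T+N/L^2)\log(KT)}\;\log\log T.$$

*If $L\ge\sqrt{N/K}$, then $\mathcal R(T)\lesssim K^{3/2}\sqrt T\,\log(KT)\log\log T$, whatever $N$ and $d$ are.*

**Remark 5.4 (Cost of an update).** Condition (2) depends on $v'$ only through the scalar $R_k(A;v')$. The range of this scalar is an interval whose endpoints solve two linear-fractional programs, so plausibility can be tested in polynomial time. A full update enumerates the active assignments and solves a concave program over them. Like the exhaustive search in Kim and Oh (2025), it can take exponential time.

## 6 With Feature Information

Features help when $r<K$, and also when capacity binds and $r/L<N/L^2$. **Algorithm 2** modifies Algorithm 1 as follows.

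**Preprocessing.** Let $z_n\in\mathbb R^r$ be the coordinates of $x_n$ in an orthonormal basis of the feature span. Track all pairs. In (1) and in $\mathcal I_{nk}$, replace $\Lambda$ and $E$ by $\Lambda'$ and $E'$, where

$$W'=K(1+\log N),\qquad\Lambda'=\log(6NKT^2),\qquad E'=\Lambda'\min\{r,\;W'+r/L\}.$$

**Warm-up.** Each epoch begins with $N(N+\lceil\Lambda'\rceil)$ additional rounds. These use cyclic shifts to offer every agent alone to every arm $N+\lceil\Lambda'\rceil$ times. The intervals $\mathcal I_{nk}$ still use only the $T_\tau$ sampled rounds.

**Design.** Let $b_{nk}(S)=a_{nk}(S)^2$, with mean $b_{nk}(\pi)$, and put

$$V_k(\pi)=\sum_n\big(1+T_\tau b_{nk}(\pi)\big)z_nz_n^\top.$$

The design now maximizes

$$\frac1{W'}\sum_{n,k}\frac K{\rho_{nk}}\log\big(1+T_\tau a_{nk}(\pi)\big)+\frac1r\sum_k\log\det V_k(\pi).$$

**Estimation.** In each sampled round and for each nonempty $S_k$, draw $n$ uniformly from $S_k$. *Record* the round for $(n,k)$ if it is a comparison for that pair. Record all warm-up comparisons as well. Suppose $(n,k)$ has $c_{nk}$ records in the epoch, of which $n$ wins a fraction $\hat p_{nk}$.

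Let $\psi(p)=\log\frac p{1-p}$ on $[\frac1{1+e},\frac e{1+e}]$, extended by its tangent lines outside this interval. Define

$$V_k=\sum_nc_{nk}z_nz_n^\top,\qquad\hat\theta_k=V_k^{-1}\sum_nc_{nk}\psi(\hat p_{nk})z_n,$$

$$\mathcal J_{nk}=\big\{v\in[1/e,e]:\ |\log v-z_n^\top\hat\theta_k|\le7\sqrt{\Lambda'}\,\|z_n\|_{V_k^{-1}}\big\}.$$

Plausibility is tested with $\mathcal I_{nk}\cap\mathcal J_{nk}$ in place of $\mathcal I_{nk}$.

Proposition 5.1 still applies. The following bound is proved in Appendix A.3.

**Theorem 6.1.** *Algorithm 2 satisfies*

$$\mathcal R(T)\lesssim MK\sqrt{E'T}\,(T/E')^{\frac1{2(2^M-1)}}+MKN(N+\Lambda').$$

**Corollary 6.2.** *For $T\ge\max\{4,N^4\}$ and $M=1+\lceil\log_2\log_2T\rceil$,*

$$\mathcal R(T)=\widetilde O\big(K\sqrt{T\min\{r,\;K+r/L\}}\big).$$

## 7 Tightness of the Regret Bounds

**Theorem 7.1.** *Under the conditions of Theorem 1.1, every policy, batched or not, has an instance on which*

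$$\mathcal R(T)\gtrsim K\sqrt{T\Big(\min\{r,K\}+\frac{\min\{r/L,\;N/L^2\}}{\log r}\Big)}.$$

The proof is in Appendices A.4 and A.5. The learner can choose between our two algorithms in advance, and $\min\{r,K+r/L,K+N/L^2\}\le D$. Corollaries 5.3 and 6.2 and Theorem 7.1 therefore prove Theorem 1.1.

**Discussion of the Lower Bound.** The first term comes from scarcity. With only $K$ useful agents, each arm should receive just one, however large its capacity.

The second term needs a finer construction. Suppose an arm must fill its capacity with the best of many types of agents. Offering several types together compares them directly, whereas a set of one type reveals information mainly through the rare outside choice. A hard instance should therefore penalize mixing.

We arrange this with a rival arm and $O(\log r)$ contested agents. Different ways of splitting the contested agents make different types strictly best. The rival's revenue offsets the differences exactly, so these splits all tie.

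**Discussion of Bounded Utilities.** The one-arm result of Chen, Wang and Zhou (2021) holds for arbitrary attractions. That generality is impossible under competition, as we show in Appendix A.6.

**Proposition 7.2.** *Let $K=2$, let $N\ge4$ be even, and let $L=N$ and $T\ge N^{C_0}$. Replace Assumption 3.1 by the condition that the unknown attractions lie in $[2/N,3/N]$. Then every policy has worst-case regret $\Omega(\sqrt{NT})$, even when all rewards equal one.*

## 8 Conclusion

We determined the minimax regret of stochastic matching bandits at every capacity, up to logarithmic factors. Large capacity removes the dependence on the number of agents, and competition leaves an effective dimension of $\min\{r,K\}$. Doubly logarithmically many updates suffice throughout.

**Limitations.** The updates are not polynomial-time. Theorem 5.2 holds at all horizons, but the full characterization requires $T\ge N^{C_0}$. We treat the range of the utilities as a constant and have not optimized the logarithmic factors.

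## A Appendix

We first record three identities. For any set $A$ and real $y$, the definition of revenue gives

$$Z_k(A;v)\big(R_k(A;v)-y\big)=\sum_{n\in A}v_{nk}(w_{nk}-y)-y.\tag{3}$$

Taking $y=R_k(A;v)$ gives

$$\sum_{n\in A}v_{nk}\big(w_{nk}-R_k(A;v)\big)=R_k(A;v)\le1.\tag{4}$$

Taking $y=R_k(A;v')$ in (3), and applying (4) to $v'$, gives

$$Z_k(A;v)\big(R_k(A;v)-R_k(A;v')\big)=\sum_{n\in A}(v_{nk}-v'_{nk})\big(w_{nk}-R_k(A;v')\big).\tag{5}$$

### A.1 Proof of Lemma 4.1

Write $g_{nk}=w_{nk}-R_k(S_k)$ for all $n,k$. By (3) and (4), every set $A$ satisfies

$$Z_k(A)\big(R_k(A)-R_k(S_k)\big)=\sum_{n\in A\setminus S_k}v_{nk}g_{nk}-\sum_{n\in S_k\setminus A}v_{nk}g_{nk}.\tag{6}$$

Removing an agent cannot improve $S$, so $g_{nk}\ge0$ for $n\in S_k$.

Define the price of an agent $i\in S_l$ by

$$\lambda_i=R_l(S_l)-R_l(S_l\setminus\{i\})=\frac{v_{il}g_{il}}{Z_l(S_l\setminus\{i\})}\le v_{il}g_{il}.$$

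Unassigned agents have price zero. By (4), $\sum_i\lambda_i\le K$.

Fix $n\in S_k$ and let $s=|S_k|$. Among the first $\rho_{nk}$ agents in arm $k$'s order, some agent $i$ has $\lambda_i\le K/\rho_{nk}$. This agent also has $g_{ik}\ge g_{nk}$. Any set $A$ of at most $s+1$ agents has $Z_k(A)\le1+e(s+1)\le7s$. There are three cases.

- If $i\in S_k$, the definition of its price gives $v_{ik}g_{ik}\le7s\lambda_i$.
- If $i\notin S_k$ and $s<L$, move $i$ to arm $k$. The other arms lose $\lambda_i$, so optimality and (6) give $v_{ik}g_{ik}\le7s\lambda_i$.
- If $i\notin S_k$ and $s=L$, then (4) provides $j\in S_k$ with $v_{jk}g_{jk}\le1/L=s/L^2$. Move $i$ to arm $k$ and discard $j$. Optimality and (6) give $v_{ik}g_{ik}\le7s\lambda_i+s/L^2$.

Since $v_{ik}\ge1/e$, every case yields

$$g_{nk}\le g_{ik}\le e\big(7sK/\rho_{nk}+s/L^2\big)\le20s\,\omega_{nk}.\qquad\blacksquare$$

### A.2 Proof of Theorem 5.2

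The first lemma applies to both algorithms.

**Lemma A.1.** *Suppose that, with probability at least $1-1/T$, every completed epoch has the following two properties:*

1. *All intervals contain the true attractions.*
2. *Every plausible $S\in\mathcal M_{\tau-1}$ has $|\widehat R(S)-R(S)|\le\varepsilon_\tau$.*

*Then the sampled rounds have expected regret $O(MKE\eta)$.*

*Proof.* If $T\le E$, then $E\eta\ge T$ and the claim is trivial. Assume $T>E$. The failure event contributes at most $K$, so we work on its complement.

By Lemma 4.1, $S^*$ is plausible in every epoch, since $v'=v$ satisfies (2). Suppose $S^*\in\mathcal M_{\tau-1}$. Then every plausible $S\in\mathcal M_{\tau-1}$ has

$$\widehat R(S)\le R(S^*)+\varepsilon_\tau\le\widehat R(S^*)+2\varepsilon_\tau.$$

By induction, $S^*$ is never eliminated. Every $S\in\mathcal M_\tau$ therefore satisfies

$$R(S)\ge\widehat R(S^*)-3\varepsilon_\tau\ge R(S^*)-4\varepsilon_\tau.$$

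The first epoch costs at most $KT_1\le2KE\eta$. By (1), epoch $\tau\ge2$ costs at most

$$4T_\tau\varepsilon_{\tau-1}\le8E\eta^{\,2-2^{1-\tau}}\cdot C_1K\eta^{-(1-2^{1-\tau})}=8C_1KE\eta.\qquad\blacksquare$$

Below we use the Chernoff bound in the following form. A binomial variable with mean $\mu$ is at least $\mu-\sqrt{2\mu\Lambda}\ge\mu/2-\Lambda$, except with probability $e^{-\Lambda}$. We write $|\mathcal I|$ for the length of an interval.

**Lemma A.2.** *With probability at least $1-1/T$, in every completed epoch and for every tracked pair,*

$$v_{nk}\in\mathcal I_{nk}\qquad\text{and}\qquad|\mathcal I_{nk}|^2\lesssim\frac\Lambda{1+T_\tau a_{nk}(\pi_\tau)}.$$

*Proof.* Condition on the earlier epochs. If $n\in S_k$ and $|S_k|=s$, a comparison occurs with probability at least $(1+1/e)/(1+es)\ge1/(es)$. Hence the count $c$ is binomial with mean $\mu\ge T_\tau a_{nk}(\pi_\tau)/e$.

Whatever set is offered, $n$ wins a comparison with probability $v_{nk}/(1+v_{nk})$. Given $c$, the number of wins is therefore binomial with this parameter. By the Hoeffding and Chernoff bounds, $v_{nk}\in\mathcal I_{nk}$ and $c\ge\mu/2-\Lambda$, except with probability $3e^{-\Lambda}$.

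The derivative of $v/(1+v)$ is at least $(1+e)^{-2}$ on $[1/e,e]$. Consequently,

$$|\mathcal I_{nk}|^2\lesssim\min\{1,\Lambda/c\}\le\frac{3\Lambda}{c+2\Lambda}\le\frac{3\Lambda}{1+\mu/2}.$$

A union bound over at most $KT$ pairs and $T$ epochs finishes the proof. $\blacksquare$

**Lemma A.3.** *Every $S\in\mathcal M_{\tau-1}$ satisfies*

$$\sum_{(n,k)\text{ tracked}}\frac{\omega_{nk}\,a_{nk}(S)}{1+T_\tau a_{nk}(\pi_\tau)}\le\frac{KW}{T_\tau}.$$

*Proof.* The derivative of $\Phi_\tau$ at $\pi_\tau$ toward the point mass at $S$ is nonpositive. With all sums over tracked pairs, this gives

$$\sum\frac{\omega_{nk}T_\tau a_{nk}(S)}{1+T_\tau a_{nk}(\pi_\tau)}\le\sum\frac{\omega_{nk}T_\tau a_{nk}(\pi_\tau)}{1+T_\tau a_{nk}(\pi_\tau)}\le\sum\omega_{nk}\le KW.\qquad\blacksquare$$

We now verify property 2 of Lemma A.1 on the event of Lemma A.2. Let $S\in\mathcal M_{\tau-1}$ be plausible. Put $s_k=|S_k|$ and $g_{nk}=w_{nk}-\widehat R_k(S_k)$ for $n\in S_k$. By (2) and (4),

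$$0\le g_{nk}\le\min\{1,\;20s_k\omega_{nk}\},\qquad\sum_{n\in S_k}g_{nk}\le e.\tag{7}$$

Since $Z_k(S_k)\ge s_k/e$, identity (5) gives

$$|\widehat R(S)-R(S)|\le e\sum_k\sum_{n\in S_k}\frac{g_{nk}\,|\mathcal I_{nk}|}{s_k}.\tag{8}$$

*Tracked pairs.* By (7), $g_{nk}/s_k\le\sqrt{g_{nk}}\sqrt{20\,\omega_{nk}a_{nk}(S)}$. By Cauchy–Schwarz and Lemmas A.2 and A.3, their part of the double sum is at most

$$\sqrt{eK}\,\Big(20\sum_{\text{tracked}}\omega_{nk}a_{nk}(S)|\mathcal I_{nk}|^2\Big)^{1/2}\lesssim K\sqrt{W\Lambda/T_\tau}.\tag{9}$$

*Untracked pairs.* Here $T<\rho_{nk}\le N$, so $\omega_{nk}\le(K+N/L^2)/\rho_{nk}\le W/T$. For each arm with $s_k\ge1$, (7) gives

$$\sum_{n\in S_k\text{ untracked}}\frac{g_{nk}}{s_k}\le\min\Big\{\frac e{s_k},\ \frac{20s_kW}T\Big\}\le\sqrt{20eW/T}.$$

Intervals have length at most $e$, and $T_\tau\le T$ in a completed epoch. These pairs therefore contribute $O(K\sqrt{W/T_\tau})$.

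Thus (8) is at most $\varepsilon_\tau$ when $C_1$ is large enough. The theorem follows from Lemma A.1 and the identity $E\eta=\sqrt{ET}\,(T/E)^{1/(2(2^M-1))}$. $\blacksquare$

### A.3 Proof of Theorem 6.1

**Lemma A.4.** *Fix a completed epoch and a pair $(n,k)$. Except with probability $3e^{-\Lambda'}$,*

$$v_{nk}\in\mathcal J_{nk}\qquad\text{and}\qquad c_{nk}\ge\frac{1+T_\tau b_{nk}(\pi_\tau)}{2e}.$$

*Proof.* Condition on the earlier epochs. A sampled round is recorded for $(n,k)$ with probability at least $b_{nk}(\pi_\tau)/e$. The warm-up and the Chernoff bound give $c_{nk}\ge N+T_\tau b_{nk}(\pi_\tau)/(2e)$, except with probability $e^{-\Lambda'}$.

Now condition also on the offered sets, the drawn agents, and which rounds are recorded for arm $k$. Each round gives at most one record for this arm, so the recorded outcomes are independent. Those of agent $i$ have mean $v_{ik}/(1+v_{ik})$.

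The function $\psi$ is $6$-Lipschitz and its derivative is $12$-Lipschitz. Taylor's theorem gives

$$|\mathbb E\psi(\hat p_{ik})-\log v_{ik}|\le6\operatorname{Var}(\hat p_{ik})\le2/c_{ik}.$$

Put $\alpha_i=z_n^\top V_k^{-1}z_i$. Since $\log v_{ik}$ is linear in $z_i$,

$$z_n^\top\hat\theta_k-\log v_{nk}=\sum_ic_{ik}\alpha_i\big(\psi(\hat p_{ik})-\log v_{ik}\big),\qquad\sum_ic_{ik}\alpha_i^2=\|z_n\|_{V_k^{-1}}^2.$$

The warm-up ensures $c_{ik}\ge N$. Hence the bias is at most

$$2\sum_i|\alpha_i|\le2\|z_n\|_{V_k^{-1}}\Big(\sum_i1/c_{ik}\Big)^{1/2}\le2\|z_n\|_{V_k^{-1}}.$$

Changing one record of agent $i$ changes the estimate by at most $6|\alpha_i|$. By McDiarmid's inequality, the deviation from the mean is at most $6\sqrt{\Lambda'/2}\,\|z_n\|_{V_k^{-1}}$, except with probability $2e^{-\Lambda'}$. Since $\Lambda'\ge1$, bias and deviation sum to at most $7\sqrt{\Lambda'}\,\|z_n\|_{V_k^{-1}}$. $\blacksquare$

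Take a union bound over $NK$ pairs and at most $T$ epochs. With probability at least $1-1/T$, the conclusions of Lemma A.4, and of Lemma A.2 with $\Lambda'$, hold throughout. On this event $V_k\succeq V_k(\pi_\tau)/(2e)$, so

$$|\mathcal J_{nk}|^2\lesssim\Lambda'\|z_n\|^2_{V_k(\pi_\tau)^{-1}}.$$

Next, apply the first-order argument of Lemma A.3 to the new design. We have $\sum_{n,k}K/\rho_{nk}\le KW'$, and taking a trace gives $\sum_nT_\tau b_{nk}(\pi_\tau)\|z_n\|^2_{V_k(\pi_\tau)^{-1}}\le r$. Hence every $S\in\mathcal M_{\tau-1}$ satisfies

$$\frac1{W'}\sum_{n,k}\frac{(K/\rho_{nk})\,a_{nk}(S)}{1+T_\tau a_{nk}(\pi_\tau)}+\frac1r\sum_{n,k}b_{nk}(S)\|z_n\|^2_{V_k(\pi_\tau)^{-1}}\le\frac{2K}{T_\tau}.\tag{10}$$

Let such an $S$ be plausible. Then (7) holds, and (8) holds with $\mathcal I_{nk}\cap\mathcal J_{nk}$. For any numbers $0\le h_{nk}\le\min\{g_{nk},\bar h\}$, (7) gives $\sum h_{nk}^2\le eK\bar h$. Cauchy–Schwarz and (10) then yield

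$$\sum_k\sum_{n\in S_k}\frac{h_{nk}|\mathcal J_{nk}|}{s_k}\le\sqrt{eK\bar h}\,\Big(\sum_{n,k}b_{nk}(S)|\mathcal J_{nk}|^2\Big)^{1/2}\lesssim K\sqrt{\frac{\bar h\,r\Lambda'}{T_\tau}}.\tag{11}$$

Taking $h=g$ and $\bar h=1$ bounds the error in (8) by $O(K\sqrt{r\Lambda'/T_\tau})$.

For a second bound, write $g=g'+g''$ with $g'_{nk}=\min\{g_{nk},\,20s_kK/\rho_{nk}\}$. The calculation in (9), with weights $K/\rho_{nk}$ and inequality (10), bounds the contribution of $g'$ by $O(K\sqrt{W'\Lambda'/T_\tau})$. By (7), $g''_{nk}\le20s_k/L^2\le20/L$. So (11) bounds the contribution of $g''$ by $O(K\sqrt{r\Lambda'/(LT_\tau)})$.

The smaller of the two bounds is $O(K\sqrt{E'/T_\tau})$, so Lemma A.1 applies with $E'$. The warm-up rounds add $O(MKN(N+\Lambda'))$. $\blacksquare$

### A.4 A Lower Bound from Tied Assignments

We adapt the hidden-best-arm argument of Auer et al. (2002). The adaptation needs information bounds only for optimal assignments of a base market, because a low-regret policy rarely offers any other assignment.

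Fix a base market with arbitrary positive attractions. Let $\mathcal O$ be its set of optimal assignments, and suppose every other assignment loses at least $\epsilon_0\in(0,1]$.

There are $P$ *slots*. Slot $j$ belongs to an arm $k(j)$ and has $m\ge2$ groups of agents $G_{j1},\dots,G_{jm}$. All groups belonging to the same arm are disjoint. For $S\in\mathcal O$ and $k=k(j)$, define in the base market

$$p_{ji}(S)=\sum_{n\in S_k\cap G_{ji}}\frac{v_{nk}}{Z_k(S_k)},\qquad f_{ji}(S)=\sum_{n\in S_k\cap G_{ji}}\frac{v_{nk}\,(w_{nk}-R_k(S_k))}{Z_k(S_k)}.$$

For $\mathbf i\in\{0,\dots,m\}^P$, *market $\mathbf i$* multiplies the attractions of $G_{ji_j}$ for arm $k(j)$ by $e^\Delta$, for every $j$ with $i_j\ne0$. We call $i_j$ the *favorite* of slot $j$.

**Lemma A.5.** *Suppose $\gamma,q\in(0,1]$ satisfy the following conditions.*

- *(a) For $S\in\mathcal O$, all $f_{ji}(S)$ lie in $[0,\gamma]$, and $\sum_{j,i}f_{ji}(S)\le P\gamma$.*
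- *(b) For $S\in\mathcal O$ and every $j$, $\sum_ip_{ji}(S)(1-p_{ji}(S))\le q$.*
- *(c) For $\mathbf i$ uniform on $[m]^P$, $\mathbb E\max_{S\in\mathcal O}\sum_jf_{ji_j}(S)\ge0.6P\gamma$.*

*Let $Q=\max\{K,P,m,1/\epsilon_0,1/\gamma,1/q\}$, and let $T\ge Q^{C}$ for a large absolute constant $C$. Set $\Delta=\frac1{40}\sqrt{m/(qT)}$. Then $\Delta\le1/5$, and every policy has, in some market $\mathbf i$, regret at least*

$$\bar R=\frac{P\gamma\Delta T}{25}=\frac{P\gamma}{1000}\sqrt{\frac{mT}q}.$$

*Proof.* The condition on $T$ ensures

$$\Delta\le\min\Big\{\frac15,\ \frac{\epsilon_0}K,\ \frac\gamma{25K}\Big\},\qquad\frac{2\bar R}{\epsilon_0}\le qT.$$

Suppose the policy has regret below $\bar R$ in every market.

*Step 1 (revenues).* Let $G$ be the set of perturbed agents at one arm. Let $w$ be the reward of that arm's choice, and let $\mathbf 1_G$ indicate that the choice lies in $G$. The first two derivatives of the arm's revenue in $\Delta$ are

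$$\operatorname{Cov}(w,\mathbf 1_G)\qquad\text{and}\qquad\mathbb E\big[(w-\mathbb Ew)(\mathbf 1_G-\mathbb E\mathbf 1_G)^2\big].$$

Both are at most $1/4$ in absolute value.

So each assignment's revenue changes by at most $\epsilon_0/4$. Assignments outside $\mathcal O$ stay below the base optimum $R^0$ and lose at least $\epsilon_0/2$. In every market, the expected number of rounds outside $\mathcal O$ is therefore at most $2\bar R/\epsilon_0\le qT$. For $S\in\mathcal O$, the revenue in market $\mathbf i$ is within $K\Delta^2/8$ of $R^0+\Delta\sum_jf_{ji_j}(S)$.

Put $F_{ji}=\frac1T\sum_{t:\,S^t\in\mathcal O}f_{ji}(S^t)\in[0,\gamma]$. By (c), the regret averaged over $\mathbf i\in[m]^P$ is at least

$$\Delta T\Big(0.6P\gamma-\sum_j\mathbb EF_{ji_j}\Big)-\frac{K\Delta^2T}4.\tag{12}$$

*Step 2 (information).* Fix $j$ and the other coordinates of $\mathbf i$. Compare $i_j=0$ with $i_j=i$. If $G_{ji}$ has choice probability $p$ in the first market, the divergence in that round is

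$$\log(1-p+pe^\Delta)-p\Delta\le\tfrac12e^\Delta p(1-p)\Delta^2.$$

Each of $p$ and $1-p$ is at most $e^\Delta$ times its base value, and $e^{3\Delta}\le2$. Summed over $i$, the divergence is therefore at most $q\Delta^2$ for $S\in\mathcal O$, by (b). For any other $S$ it is at most $\Delta^2$. By the chain rule and Step 1, the divergences between the laws of the full history sum over $i$ to at most $2q\Delta^2T=m/800$.

*Step 3 (averaging).* Let $\mathbb P_{ji}$ be the law of the history when $i_j=i$ and the other coordinates are uniform on $[m]$. The mixture $\mathbb P=\frac1m\sum_{i\ge1}\mathbb P_{ji}$ does not depend on $j$. Pinsker's inequality, Jensen's inequality and convexity of total variation give

$$\frac1m\sum_{i\ge1}\mathrm{TV}(\mathbb P_{ji},\mathbb P_{j0})\le\frac1{40}.$$

It follows that $\mathrm{TV}(\mathbb P,\mathbb P_{j0})\le1/40$, and hence $\frac1m\sum_{i\ge1}\mathrm{TV}(\mathbb P_{ji},\mathbb P)\le1/20$. By (a),

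$$\sum_j\mathbb EF_{ji_j}\le\frac1m\,\mathbb E_{\mathbb P}\sum_{j,i}F_{ji}+\frac{P\gamma}{20}\le0.55P\gamma.$$

Since $K\Delta\le\gamma/25$, expression (12) is at least $0.04P\gamma\Delta T=\bar R$. This is a contradiction. $\blacksquare$

### A.5 Proof of Theorem 7.1

We apply Lemma A.5 to three base markets. Unspecified features, parameters and rewards are zero. In each market, the groups of a slot are $m$ *types* of agents with features $e_1,\dots,e_m$. Each arm has at most one slot, so a perturbation adds $\Delta e_i$ to its parameter. In each case $Q\le N^{O(1)}$, so $T\ge N^{C_0}$ suffices.

To check (c), we use the fact that $p\le m$ independent uniform favorites take, in expectation, at least $m(1-e^{-p/m})\ge(1-1/e)p$ distinct values.

**Market 1: Scarce Agents.** Let $m=\min\{r,K\}$ and $P=m\lfloor K/m\rfloor\ge K/2$. Take $P/m$ agents of each type. Each of the first $P$ arms has a slot and has reward one for each of these agents.

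Such an agent earns $1/2$ when it is alone at one of these arms, and at most $1/3$ otherwise. Hence the optimal assignments match these agents one-to-one to these arms, and we may take $\epsilon_0=1/6$. Conditions (a) and (b) hold with $\gamma=1/4$ and $q=1$.

For (c), divide the $P$ arms into blocks of size $m$ and give each block one agent of every type. Within a block, each distinct favorite can be given to an arm that favors it. Lemma A.5 yields

$$\mathcal R(T)\gtrsim K\sqrt{\min\{r,K\}\,T}.\tag{13}$$

Let $D_2=\min\{r/L,N/L^2\}$. If $D_2\le4K$, then $D_2\le4\min\{r,K\}$ and (13) proves the theorem. Otherwise, set

$$m=\lfloor D_2L/2\rfloor,\qquad h=\lceil\log_2m\rceil.$$

Then $2K\le m\le r/2$, $2mL\le N$, $m/L\ge D_2/4$ and $2\le h\lesssim\log r$. It remains to prove

$$\mathcal R(T)\gtrsim K\sqrt{mT/(Lh)}.\tag{14}$$

**Market 2: Capacity $L<2h$.** Take $L$ agents of each type, with reward one at every arm. Every arm has a slot. An assignment is optimal exactly when every arm holds $L$ of these agents, and we may take $\epsilon_0=1/(L(L+1))$.

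Conditions (a) and (b) hold with $\gamma=L/(L+1)^2$ and $q=1$. For (c), give all agents of each distinct favorite type to one arm that favors it, and fill the other arms with unused types. Lemma A.5 gives regret $\gtrsim K\sqrt{mT}/L$. This implies (14) because $L<2h$.

**Market 3: Capacity $L\ge2h$.** Form $P=\lfloor K/2\rfloor$ pairs of arms. Each pair has a *main* arm, which carries a slot, and a *rival* arm. Take $L$ *fillers* of each type, shared by all pairs. Each pair also has $2h$ *contested* agents of its own. This uses $mL+2hP\le2mL\le N$ agents.

Let $\xi=N^{-C_2}$ for a large absolute constant $C_2$. Label each pair's contested agents with the $2h$ numbers $\xi_n\in\{\pm2^j\xi:j\in[h]\}$, which sum to zero. Put

$$\delta=\frac1{8h},\qquad\beta=\frac{\delta(h+1)^2}{L+1}\le\frac14.$$

The nonzero rewards of a pair are as follows. The values $v_i,w_i$ are chosen in Step 2.

| Arm | Agent | Attraction | Reward |
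|---|---|---|---|
| Main | Own contested agent $n$ | $1$ | $\frac12+\delta(1+\xi_n)$ |
| Main | Filler of type $i$ | $v_i$ | $w_i$ |
| Rival | Own contested agent $n$ | $1+\xi_n$ | $\beta$ |

To realize these attractions, give contested agent $n$ the feature $\log(1+\xi_n)e_{m+1}$. Set $\theta_{\rm main}=\sum_i(\log v_i)e_i$ and $\theta_{\rm rival}=e_{m+1}$. The rank is $m+1\le r$.

*Step 1 (the contested agents split evenly).* Call a pair's configuration *balanced* if the main arm holds $h$ of its contested agents and $L-h$ fillers, and the rival holds exactly the other $h$ contested agents.

First consider the limiting values $\xi=0$, $v_i=1$, $w_i=1/2$. A main arm holding $j$ of its contested agents and $t$ fillers earns at most

$$\frac12-\frac{1/2-j\delta}{1+j+t}.$$

Since $j\delta\le1/4$, it is strictly best to take $t=L-j$. Agents with reward zero strictly lower any positive revenue. For a given $j\in\{0,\dots,2h\}$, the pair's best revenue is thus

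$$\frac{L/2+j\delta}{L+1}+\beta\Big(1-\frac1{1+2h-j}\Big).$$

This function is strictly concave in $j$, and its derivative vanishes at $j=h$ by the choice of $\beta$. So the best configurations are exactly the balanced ones. All revenues here are rational with denominators $N^{O(1)}$, so every other configuration loses at least $N^{-O(1)}$.

*Step 2 (each selected split has its own best type).* Return to $\xi>0$. In a balanced configuration, let $\zeta$ be the sum of the labels at the main arm. Define

$$Y_0=\frac{L/2+h\delta}{L+1},\qquad Y(\zeta)=Y_0+\frac\beta{h+1-\zeta}-\frac\beta{h+1}.$$

The rival earns $\beta-\beta/(h+1-\zeta)$. The pair therefore earns

$$Y_0+\frac{\beta h}{h+1}+\big(R_{\rm main}-Y(\zeta)\big).\tag{15}$$

On $[-1,1]$, the function $Y$ is increasing and strictly convex, so its inverse is strictly concave. Hence

$$\varphi(y)=\frac{y-h(\frac12+\delta-y)-\delta Y^{-1}(y)}{L-h}$$

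is strictly convex on $Y([-1,1])$. Since $Y'(0)=\delta/(L+1)$, direct substitution gives

$$\varphi(Y_0)=\tfrac12-Y_0,\qquad\varphi'(Y_0)=-1.\tag{16}$$

Choosing one label from each pair $\pm2^j\xi$ produces $2^h\ge m$ distinct sums. Select $m$ of them, $\zeta_1,\dots,\zeta_m$. Define $v_i$ and $w_i$ by requiring that

$$\ell_i(y)=v_i(w_i-y)$$

be the tangent to $\varphi$ at $Y(\zeta_i)$.

Apply (3) to a balanced main arm with $y=Y(\zeta)$. Its contested agents contribute $h(\frac12+\delta-y)+\delta\zeta$ to the sum. Writing $i(n)$ for the type of filler $n$, we obtain

$$Z_{\rm main}\big(R_{\rm main}-Y(\zeta)\big)=\sum_{\text{fillers }n\text{ held}}\big(\ell_{i(n)}(Y(\zeta))-\varphi(Y(\zeta))\big)\le0.\tag{17}$$

By strict convexity, equality holds exactly when all the fillers have one type $i$ and $\zeta=\zeta_i$. Call such a configuration *pure of type $i$*. By (15), the pure configurations of all types have the same revenue, and every other balanced configuration earns less.

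*Step 3 (all gaps are inverse polynomial).* For $|\zeta|\le1$, both

$$Y'(\zeta)=\frac\beta{(h+1-\zeta)^2}\qquad\text{and}\qquad\varphi''(Y(\zeta))=\frac{2\delta(h+1-\zeta)^3}{\beta^2(L-h)}$$

lie between $N^{-O(1)}$ and $N^{O(1)}$, with exponents independent of $C_2$. Every sum of labels has $|\zeta|\le4m\xi$. By (16), it follows that

$$|v_i-1|+|w_i-\tfrac12|\le N^{O(1)}\xi.$$

Choose $C_2$ large. Then the rewards lie in $[0,1]$, the features have norm at most one, and $\|\theta_{\rm main}\|_2\le1/2$. So Assumption 3.1 holds in every perturbed market. Moreover, unbalanced configurations retain at least half of their loss from Step 1.

Distinct values of $\zeta$ differ by at least $\xi$. By the derivative bounds above, each nonzero term in (17) is at most $-N^{-O(1)}\xi^2$. With $C_2$ now fixed, every non-pure configuration loses at least $N^{-O(1)}$.

Since $m\ge P$, all pairs can be pure simultaneously by using different types. Hence $\mathcal O$ consists of the assignments in which every pair is pure, and $\epsilon_0\ge N^{-O(1)}$.

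*Step 4 (the conditions of Lemma A.5).* Suppose pair $j$ is pure of type $i$. Then $f_{ji'}=p_{ji'}=0$ for $i'\ne i$. At the limiting values of Step 1,

$$f_{ji}=\frac{L-h}{L+1}\Big(\frac12-Y_0\Big)=\frac{3(L-h)}{8(L+1)^2}=:\gamma_0,\qquad1-p_{ji}=\frac{h+1}{L+1}.$$

For large $C_2$, the actual values are within two percent of these. Conditions (a) and (b) therefore hold with

$$\gamma=1.02\gamma_0\gtrsim1/L,\qquad q=\min\Big\{1,\frac{2(h+1)}{L+1}\Big\}\lesssim h/L.$$

For (c), give the pairs different types, with each distinct favorite going to a pair that favors it. The expected sum is at least $(1-1/e)\cdot0.98\,P\gamma_0\ge0.6P\gamma$.

Lemma A.5 gives regret $\gtrsim(K/L)\sqrt{mTL/h}$, which is (14). The larger of (13) and (14) proves the theorem. $\blacksquare$

### A.6 Proof of Proposition 7.2

In the base market, set all rewards to one and all attractions to $2/N$. An arm holding $j$ agents earns $2j/(N+2j)$, which is strictly increasing and strictly concave in $j$. So $\mathcal O$ consists of the partitions into two equal halves. The revenues are rational with denominators $N^{O(1)}$, which gives $\epsilon_0\ge N^{-O(1)}$.

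Divide the agents into $P=N/2$ couples. Each couple is a slot of arm 1 with two singleton groups. In an optimal assignment, an agent at arm 1 has $p=1/N$ and $f=1/(2N)$. Thus (a) and (b) hold with $\gamma=1/(2N)$ and $q=2/N$. Giving arm 1 the favorite of every couple attains $P\gamma$, which proves (c).

Since $2e^{1/5}<3$, all perturbed attractions lie in $[2/N,3/N]$. Lemma A.5 gives regret at least $\sqrt{NT}/4000$. $\blacksquare$
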